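# A short proof of the optimal rate for sparse volatility matrix estimation with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-frequency data are often modeled as noisy samples of a high-dimensional Itô process. Tao, Wang and Zhou (2013) found the minimax rate for estimating a sparse integrated volatility matrix from such data, and showed that a thresholded multi-scale estimator attains it. This paper gives a short, self-contained proof of their theorem, for the same estimator, the same serially dependent noise and every matrix $\ell_d$ norm. For the lower bound we observe that, when one row of the least favorable matrix is tested, the other rows only add independent Gaussian noise to the data. They can therefore be discarded, which leaves an explicit chi-square calculation. The argument also relaxes the restriction on the sparsity level by a factor $\log p$. The upper bound is derived from one Bernstein-type inequality.

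## 1. Introduction

Asset prices recorded at high frequency, like many measurements in the physical and life sciences, are commonly described by an Itô process that is sampled on a grid and blurred by noise. When $p$ series are followed at $n$ time points, the quantity of interest is the $p\times p$ integrated volatility matrix. For large $p$ its estimation requires some structure, such as sparsity.

For a single series the best possible rate is $n^{-1/4}$ [Gloter and Jacod (2001)]. It is reached by the multi-scale estimator [Zhang (2006)], by realized kernels [Barndorff-Nielsen et al. (2008)] and by pre-averaging [Jacod et al. (2009)]. For many series, Wang and Zou (2010) introduced thresholded estimators, and Fan, Li and Yu (2012) proved entrywise concentration inequalities. Tao, Wang and Zhou (2013), henceforth TWZ, showed that the minimax rate over matrices whose rows have $\ell_q$ sparsity $\pi_n(p)$ is
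$$\pi_n(p)\big(n^{-1/4}\sqrt{\log p}\big)^{1-q}.$$
Later work has extended the entrywise theory to heavy tails [Shin, Kim and Fan (2021)].

Our purpose is to simplify both halves of the proof of TWZ. Their upper bound draws on cumulant estimates for dependent variables, a lemma of Fan, Li and Yu (2012) and a moment theorem of Wang and Zou (2010). We work instead with a bound on moment generating functions that is preserved by averaging. It is enough to check this bound on simple pieces of the estimator, and Bernstein's argument does so.

The main simplification is in the lower bound. Following Cai and Zhou (2012a), TWZ switch many sparse rows on or off at random and show that the state of any one row cannot be detected. The remaining rows stay in the null covariance matrix. Its inverse then enters the chi-square distance, and a long perturbation analysis of determinants is needed to control it. We keep essentially the same prior but split the matrix as
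$$\Gamma=(bI+\text{the row under test})+(bI+\text{the other rows}).$$
The second summand is positive definite, so its only effect is to add independent Gaussian noise. Removing it can only make the test easier, and afterwards the null covariance is a multiple of the identity. Comparing Gaussian experiments by adding noise is a classical device, but we have not seen it used for this problem.

The test that remains is familiar from covariance matrix estimation, which is surveyed by Cai, Ren and Zhou (2016). Cai and Zhou (2012b) used a mixture over a single sparse row for the matrix $\ell_1$ norm, and Fan, Rigollet and Wang (2015) used it for quadratic functionals. Our Proposition 8 is this calculation with unequal variances. Rigollet and Tsybakov (2012) gave another short single-row proof for the $\ell_1$ norm. A single row does not by itself give the spectral norm rate, because $k$ entries of size $h$ contribute only $h\sqrt k$ to that norm, whereas $hk$ is needed. The splitting above closes this gap.

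Section 2 describes the model and the estimator. Sections 3 and 4 state the upper and lower bounds. Section 5 proves the theorems, and two short appendices prove the propositions used there.

## 2. Volatility matrix estimation

### 2.1. The model set-up

Let $X=(X_1,\dots,X_p)^T$ satisfy
$$dX(t)=\mu_t\,dt+\sigma_t^T\,dB_t,\qquad t\in[0,1],\tag{1}$$
where $B$ is a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and $\mu$ and $\sigma$ are predictable. The data are
$$Y(t_\ell)=X(t_\ell)+\varepsilon(t_\ell),\qquad t_\ell=\ell/n,\quad \ell=1,\dots,n.\tag{2}$$
With $\gamma(t)=\sigma_t^T\sigma_t$, the target is the possibly random matrix $\Gamma=\int_0^1\gamma(t)\,dt$.

### 2.2. Estimator

We recall the estimator of TWZ. The average of the realized volatility matrices over the $K$ subgrids of step $K$ is
$$\tilde\Gamma^K=\frac1K\sum_{\ell=K+1}^n[Y(t_\ell)-Y(t_{\ell-K})][Y(t_\ell)-Y(t_{\ell-K})]^T.\tag{3}$$
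Fix $c>0$, and put $N=\lfloor c\sqrt n\rfloor$, $K_m=N+m$ and
$$a_m=\frac{12K_m(m-N/2-1/2)}{N(N^2-1)},\qquad \zeta=\frac{K_1K_N}{n(N-1)}.$$
The multi-scale estimator is
$$\tilde\Gamma=\sum_{m=1}^Nw_m\tilde\Gamma^{K_m},\qquad w_m=a_m+\zeta\,[1(m=1)-1(m=N)].\tag{4}$$
Since $\sum a_m=1$, $\sum a_m/K_m=0$ and $\zeta(1/K_1-1/K_N)=1/n$, the weights obey
$$\sum_m w_m=1,\qquad \sum_m\frac{w_m}{K_m}=\frac1n,\qquad \max_m|w_m|=O(1/N).\tag{5}$$
Nothing else about them will be used. The final estimator, with threshold $\varpi$, is
$$\hat\Gamma=\big(\tilde\Gamma_{ij}\,1(|\tilde\Gamma_{ij}|\ge\varpi)\big).\tag{6}$$

## 3. Asymptotic theory for the estimators

Write $\delta=n^{-1/4}\sqrt{\log p}$. For $1\le d\le\infty$, let $\|\cdot\|_d$ denote the vector $\ell_d$ norm and the operator norm it induces. Let $\mathbf 1$ be the vector of ones. Hölder's inequality and the Riesz–Thorin bound $\|A\|_d\le\|A\|_1^{1/d}\|A\|_\infty^{1-1/d}$ give, respectively,
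$$\|A\|_d\ge p^{-1}\|A\mathbf 1\|_1\ \text{ for all }A,\qquad \|A\|_d\le\|A\|_1\ \text{ for symmetric }A.\tag{7}$$

The conditions are those of TWZ.

**A1.** We have $n^{\beta/2}\le p\le\exp(\beta_0\sqrt n)$, with $\beta>1$ and $\beta_0>0$. The sequence $\varepsilon(t_\ell)$ is independent of $X$, centered, strictly stationary and $M$-dependent, and its coordinates have variance at most $\kappa^2$. For some $c_0\ge1$ and $\tau_0>0$, all $i$, all $x>0$ and all unit vectors $z\in\mathbb R^n$,
$$P\Big(\Big|\sum_\ell z_\ell\,\varepsilon_i(t_\ell)\Big|>x\Big)\le c_0e^{-x^2/(2\tau_0)}.\tag{8}$$

**A2.** Almost surely, for all $t$ and $i\ne j$, we have $|\mu_i(t)|\le c_1$, $0<\gamma_{ii}(t)\le c_2$ and $\gamma_{ii}(t)+\gamma_{jj}(t)\pm2\gamma_{ij}(t)>0$.

**A3.** For some $0\le q<1$, with the convention $0^0=0$,
$$\max_i\sum_{j=1}^p|\Gamma_{ij}|^q\le\Psi\,\pi_n(p),\tag{9}$$
where $\Psi$ is a positive random variable with $E\Psi^2\le\psi^2$, and $\pi_n(p)\ge\pi_0>0$ is deterministic.

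The arbitrary constants $\psi$ and $\pi_0$ make explicit the requirements of TWZ that $\Psi$ have a finite second moment and that $\pi_n(p)$ be a growing function. Let $\mathcal P_q(\pi_n(p))$ be the class of models (1)–(2) satisfying A1–A3. For $q=0$ we take $\psi\pi_n(p)\ge1$, since the class is otherwise empty. All results are for sufficiently large $n$, and no constant depends on $n$, $p$, $d$ or the member of the class.

**Theorem 1.** *Under A1–A2 there are positive constants $\varsigma_0,\varsigma_1$ such that, for all $i,j$,*
$$P(|\tilde\Gamma_{ij}-\Gamma_{ij}|\ge x)\le\varsigma_1\exp(-\sqrt n\,x^2/\varsigma_0),\qquad 0<x\le3\sqrt{\varsigma_0(\beta_0+1)}.\tag{10}$$

**Remark 1.** The corresponding bound in TWZ has an extra factor $n$, which comes from union bounds over scales and subgrids. We use convexity in their place.

**Theorem 2.** *Let $\varpi=\hbar\,n^{-1/4}\sqrt{\log(np)}$ for a fixed $\hbar\ge5\sqrt{\varsigma_0}$. There is a constant $C^*$ such that, for $1\le d\le\infty$,*
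$$\sup_{\mathcal P_q(\pi_n(p))}E\|\hat\Gamma-\Gamma\|_d^2\le C^*\,[\pi_n(p)\,\delta^{1-q}]^2.\tag{11}$$

## 4. Optimal convergence rate

The next theorem shows that no estimator improves on (11).

**Theorem 3.** *Suppose that, for some constant $\aleph$,*
$$\pi_n(p)\,\delta^{1-q}\le\aleph.\tag{12}$$
*There is a constant $C_*>0$ such that, for $1\le d\le\infty$,*
$$\inf_{\check\Gamma}\sup_{\mathcal P_q(\pi_n(p))}E\|\check\Gamma-\Gamma\|_d^2\ge C_*\,[\pi_n(p)\,\delta^{1-q}]^2,$$
*where $\check\Gamma$ ranges over all estimators based on the data (2).*

**Remark 2.** TWZ assume $\pi_n(p)\le\aleph\,n^{(1-q)/4}(\log p)^{-(3-q)/2}$, which is (12) with $\aleph/\log p$ on the right. Theorems 2 and 3 therefore contain their minimax theorem, together with its extension to all $\ell_d$ norms.

### 4.1. Model transformation

As in Gloter and Jacod (2001) and TWZ, we diagonalize a Gaussian submodel. Put $s=\psi\pi_n(p)$. For a constant $\tau>0$, let $\mathcal G$ be the set of positive definite matrices with
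$$\|\Gamma\|_2\le\tau,\qquad \max_i\sum_j|\Gamma_{ij}|^q\le s.$$
Take $\tau=c_2$ and $X(t)=\Gamma^{1/2}B_t$ with $\Gamma\in\mathcal G$. Let the $\varepsilon_i(t_\ell)$ be i.i.d. $N(0,\kappa_0^2)$, where $\kappa_0^2=\min(\kappa^2,\tau_0)$. These models belong to $\mathcal P_q(\pi_n(p))$.

Set $Y(t_0)=0$. The vectors $\sqrt n\,[Y(t_\ell)-Y(t_{\ell-1})]$, $1\le\ell\le n$, determine the data. Their joint covariance matrix is $I_n\otimes\Gamma+n\kappa_0^2\,\Upsilon\otimes I_p$, where $\Upsilon$ is tridiagonal with diagonal $(1,2,\dots,2)$ and adjacent entries $-1$.

For $\phi_l=(2l-1)\pi/(2n+1)$, $1\le l\le n$, the sequence $v_j=\cos((j-\frac12)\phi_l)$ has $v_0=v_1$ and $v_{n+1}=0$. Hence $(v_1,\dots,v_n)$ is an eigenvector of $\Upsilon$, with eigenvalue
$$4\sin^2(\phi_l/2)\ge4\phi_l^2/\pi^2\ge l^2/(3n^2).$$
An orthogonal change of basis in the time index thus turns the data, invertibly, into independent vectors
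$$U_l\sim N(0,\Gamma+\nu_lI),\qquad \nu_l\ge\frac{\kappa_0^2\,l^2}{3n},\qquad l=1,\dots,n.\tag{13}$$

### 4.2. Lower bound

**Theorem 4.** *Consider model (13), with any known $\nu_l$ obeying the stated inequality and any $\tau>0$. Let $p\ge n^{\beta/2}$, and let $\pi_n(p)$ be as in Section 3 and satisfy (12). There is a constant $c_*>0$ such that, for $1\le d\le\infty$,*
$$\inf_{\check\Gamma}\sup_{\Gamma\in\mathcal G}E\|\check\Gamma-\Gamma\|_d\ge c_*\,\pi_n(p)\,\delta^{1-q}.$$

**Remark 3.** The proof uses the growth of $\nu_l$ only through the bound $\sum_l(b+\nu_l)^{-2}=O(\sqrt n)$ for fixed $b>0$. If all $\nu_l=0$, it applies with $n$ in place of $\sqrt n$. It then gives the lower bound $\pi_n(p)(\log p/n)^{(1-q)/2}$ for i.i.d. data with $p\ge n^\beta$, which is the main part of Theorem 2 of Cai and Zhou (2012a).

## 5. Proofs

The letter $C$ stands for a positive constant that may vary from line to line. We use the standard descriptions of a subGaussian variable [Vershynin (2018), Proposition 2.5.2]. For centered $\xi$ and $a>0$, the following are equivalent up to the value of $C$:

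- $P(|\xi|>x)\le Ce^{-x^2/(Ca^2)}$ for all $x>0$;
- $\|\xi\|_{L^r}\le Ca\sqrt r$ for all $r\ge1$;
- $Ee^{\lambda\xi}\le e^{Ca^2\lambda^2}$ for all real $\lambda$.

### 5.1. Proofs of Theorems 1 and 2

Call a random variable $Z$ *concentrated* if
$$Ee^{\lambda Z}\le Ce^{C\lambda^2/N}\qquad\text{for }|\lambda|\le N/C.\tag{14}$$
Suppose the $Z_k$ are concentrated with a common constant, and $A=\sum_k|\alpha_k|\le C$. By convexity,
$$\exp\Big(\lambda\sum_k\alpha_kZ_k\Big)\le\sum_k\frac{|\alpha_k|}{A}\exp\big(\lambda A\,\mathrm{sign}(\alpha_k)Z_k\big).$$
So $\sum_k\alpha_kZ_k$ is concentrated, however the $Z_k$ depend on each other. We call this the *averaging rule*.

We claim that $Z_{ij}=\tilde\Gamma_{ij}-\Gamma_{ij}$ is concentrated. By the identity $4xy=(x+y)^2-(x-y)^2$ and the averaging rule, it suffices to treat the estimator (4) computed from each scalar series $Y_i\pm Y_j$.

In Propositions 5–7, therefore, $X$ is a scalar Itô process with $|\mu|\le2c_1$ and $0\le\gamma\le4c_2$, and $\Gamma=\int_0^1\gamma$. We write $X_\ell=X(t_\ell)$ and $\varepsilon_\ell=\varepsilon(t_\ell)$. The scalar noise is centered, stationary, $M$-dependent and independent of $X$. By (8) and the triangle inequality, for all $z\in\mathbb R^n$,
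$$\Big\|\sum_\ell z_\ell\varepsilon_\ell\Big\|_{L^r}\le C\sqrt r\,\|z\|_2,\qquad E\exp\Big(\sum_\ell z_\ell\varepsilon_\ell\Big)\le e^{C\|z\|_2^2}.\tag{15}$$
Expanding the squares in (3) and using $\sum w_m=1$ gives
$$\tilde\Gamma-\Gamma=\sum_mw_m(V^{K_m}-\Gamma)+2\sum_mw_mG^{K_m}+R,\tag{16}$$
where
$$V^K=\frac1K\sum_{\ell>K}(X_\ell-X_{\ell-K})^2,\qquad G^K=\frac1K\sum_{\ell>K}(X_\ell-X_{\ell-K})(\varepsilon_\ell-\varepsilon_{\ell-K}),$$
$$R=\sum_m\frac{w_m}{K_m}\sum_{\ell>K_m}(\varepsilon_\ell-\varepsilon_{\ell-K_m})^2.$$
The following three propositions are proved in Appendix I.

**Proposition 5.** *$V^K-\Gamma$ is concentrated, uniformly over $N<K\le2N$.*

**Proposition 6.** *$G^K$ is concentrated, uniformly over $N<K\le2N$.*

**Proposition 7.** *$R$ is concentrated.*

**Proof of Theorem 1.** By (5), $\sum|w_m|\le C$. The claim now follows from (16), the propositions and the averaging rule. Since $N\asymp\sqrt n$, there is a constant $C_0\ge1$ with
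$$Ee^{\lambda Z_{ij}}\le C_0e^{C_0\lambda^2/\sqrt n}\qquad\text{for }|\lambda|\le\sqrt n/C_0.\tag{17}$$
Put $\varsigma_0=36C_0^2(\beta_0+1)$. The range in (10) is then $x\le\varsigma_0/(2C_0)$, so $\lambda=\pm2\sqrt n\,x/\varsigma_0$ is allowed in (17). As $\varsigma_0\ge4C_0$, Markov's inequality gives (10) with $\varsigma_1=2C_0$. ∎

**Proof of Theorem 2.** This is the usual analysis of thresholding [Bickel and Levina (2008), Cai and Zhou (2012a)]. We have
$$|\hat\Gamma_{ij}-\Gamma_{ij}|\le3\min(|\Gamma_{ij}|,\varpi/2)+3|Z_{ij}|\,1(|Z_{ij}|\ge\varpi/2).$$
Indeed, if $|\Gamma_{ij}|$ and $|Z_{ij}|$ are both below $\varpi/2$, then $\hat\Gamma_{ij}=0$. In all other cases the inequality follows from $|\hat\Gamma_{ij}-\Gamma_{ij}|\le\varpi+|Z_{ij}|$.

Now $\min(|x|,\varpi)\le|x|^q\varpi^{1-q}$. Hence (9) and the Cauchy–Schwarz inequality give
$$E\|\hat\Gamma-\Gamma\|_1^2\le18\,\psi^2\pi_n^2(p)\,\varpi^{2-2q}+18\,p\sum_{i,j}\big[EZ_{ij}^4\;P(|Z_{ij}|\ge\varpi/2)\big]^{1/2}.$$
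Taking $\lambda=\pm1$ in (17) shows that $EZ_{ij}^4\le C$. Since $\log(np)\le(\beta_0+1)\sqrt n$, we may apply (10) at $x=\frac52\sqrt{\varsigma_0}\,n^{-1/4}\sqrt{\log(np)}\le\varpi/2$. This yields
$$P(|Z_{ij}|\ge\varpi/2)\le\varsigma_1(np)^{-25/4}.$$
The second term is thus at most $Cp^3(np)^{-25/8}\le Cn^{-3}$, which is negligible against $[\pi_n(p)\delta^{1-q}]^2\ge\pi_0^2n^{-1/2}$. In the first term $\varpi\le\sqrt3\,\hbar\,\delta$, because $n\le p^2$. This proves (11) for $d=1$, and (7) extends it to all $d$. ∎

### 5.2. Proofs of Theorems 3 and 4

Theorem 3 follows from Theorem 4 by Section 4.1 and Jensen's inequality. We prove Theorem 4 in four steps.

Let $P_\Gamma$ be the joint law in (13). Write $\mathrm{TV}(Q_0,Q_1)=1-\int dQ_0\wedge dQ_1$ and $\chi^2(Q_1,Q_0)=\int(dQ_1/dQ_0)^2\,dQ_0-1$. The Cauchy–Schwarz inequality gives $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. For any statistic $T$ and any $x>0$, integrating $|T|+|T-x|\ge x$ against $dQ_0\wedge dQ_1$ gives Le Cam's inequality
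$$\tfrac12E_{Q_0}|T|+\tfrac12E_{Q_1}|T-x|\ge\tfrac x2\,[1-\mathrm{TV}(Q_0,Q_1)].\tag{18}$$

In Steps 1–3 we assume that $q>0$ or $s\ge2$. Otherwise $\mathcal G$ contains only diagonal matrices, and Step 4 applies.

*Step 1: Construct the prior.* Fix a constant $b>0$ with $3b\le\tau$ and $(2b)^q\le s/2$. For $q>0$ this is possible because $s\ge\psi\pi_0$. For a small constant $\upsilon>0$, put
$$h=\upsilon\delta,\qquad k=\Big\lfloor\frac{s}{2h^q}\Big\rfloor,\qquad L=2h^2\sum_{l=1}^n(b+\nu_l)^{-2}.$$
By (12), $\delta$ is bounded and $kh\le\psi\aleph\,\upsilon^{1-q}$. By (13),
$$L\le2h^2\int_0^\infty\Big(b+\frac{\kappa_0^2x^2}{3n}\Big)^{-2}dx=C\upsilon^2\log p,$$
with $C$ free of $\upsilon$. We can therefore fix $\upsilon$ so that
$$h\le b/2,\qquad kh\le b/2,\qquad e^L\le p^{(\beta-1)/(2\beta)}.\tag{19}$$
The first inequality gives $k\ge1$, and the second gives $k^2\le C\sqrt n\le Cp^{1/\beta}$. Consequently
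$$kh\ge s\,h^{1-q}/4,\qquad k^2e^L/p\to0.\tag{20}$$

Let $r=\lfloor p/3\rfloor$, and identify subsets of $\{1,\dots,p\}$ with their indicator vectors. Draw $(u_1,\dots,u_r)$ uniformly from the $r$-tuples of $k$-subsets of $\{r+1,\dots,3r\}$ in which no index is used more than $k$ times. Such tuples exist, for example $u_i=\{r+i,\dots,r+i+k-1\}$. Independently draw i.i.d. fair bits $\theta_1,\dots,\theta_r$. With $e_i$ the $i$th coordinate vector, set
$$\Gamma=2bI+h\sum_{i=1}^r\theta_iA_i(u_i),\qquad A_i(u)=e_iu^T+ue_i^T.$$
Each row has at most $k$ nonzero off-diagonal entries, all equal to $h$. So the eigenvalues of $\Gamma$ lie in $[3b/2,5b/2]$, and $\sum_j|\Gamma_{ij}|^q\le(2b)^q+kh^q\le s$. Thus $\Gamma\in\mathcal G$.

*Step 2: Remove all rows but one.* Fix $i\le r$ and condition on $(\theta_j,u_j)_{j\ne i}$. Let $F$ be the set of indices in $\{r+1,\dots,3r\}$ that these $u_j$ use fewer than $k$ times. The $u_j$ have $(r-1)k$ elements in total, so at most $r-1$ indices are excluded, and $|F|\ge r$. Conditionally, $u_i$ is a uniform $k$-subset of $F$ and $\theta_i$ is an independent fair bit. Let $Q_0$ and $Q_1$ be the conditional laws of the data given, in addition, $\theta_i=0$ and $\theta_i=1$.

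Write
$$\Gamma=\big[bI+h\theta_iA_i(u_i)\big]+S,\qquad S=bI+h\sum_{j\ne i}\theta_jA_j(u_j).$$
The matrix $S$ is fixed by the conditioning, and it is positive definite because $kh\le b/2$. Let $\bar P$ be the average of $P_{bI+hA_i(u)}$ over the $k$-subsets $u$ of $F$. Adding an independent $N(0,S)$ vector to each $U_l$ carries $P_{bI}$ to $Q_0$ and $\bar P$ to $Q_1$. Convolution with a common law cannot increase total variation, so
$$\mathrm{TV}(Q_0,Q_1)\le\mathrm{TV}(P_{bI},\bar P).\tag{21}$$
The right side is controlled by part (a) of the next proposition, which is proved in Appendix II.

**Proposition 8.** *Under (19):*

*(a) $\chi^2(\bar P,P_{bI})\le\exp(k^2e^L/|F|)-1$.*

*(b) The mixture $\bar P'=p^{-1}\sum_{j=1}^pP_{bI+he_je_j^T}$ satisfies $\chi^2(\bar P',P_{bI})\le e^L/p$.*

By (20) and (21), $\mathrm{TV}(Q_0,Q_1)\le1/2$ for large $n$, uniformly in $i$ and in the conditioning.

*Step 3: Estimate the row sums.* For $i\le r$ we have $(\Gamma\mathbf 1)_i=2b+kh\theta_i$. Given any estimator $\check\Gamma$, apply (18) with $T=(\check\Gamma\mathbf 1)_i-2b$ and $x=kh$, and then average over the conditioning. With expectation taken over the prior and the data, this gives
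$$E\big|(\check\Gamma\mathbf 1)_i-(\Gamma\mathbf 1)_i\big|\ge kh/4.$$
Summing over $i\le r$ and using (7) and (20), we obtain
$$E\|\check\Gamma-\Gamma\|_d\ge\frac rp\cdot\frac{kh}4\ge\frac{kh}{16}\ge\frac{\psi\,\upsilon^{1-q}}{64}\,\pi_n(p)\,\delta^{1-q}.$$
The maximum risk over $\mathcal G$ is at least this average risk.

*Step 4: Treat the diagonal case.* Let $q=0$ and $1\le s<2$. Take $b=\tau/3$, and choose $h=\upsilon\delta$ to satisfy (19) as before. The matrices $bI$ and $bI+he_je_j^T$ lie in $\mathcal G$, and $\mathrm{TV}(P_{bI},\bar P')\le1/2$ by Proposition 8(b). Let $T=\|\check\Gamma-bI\|_d$. The loss equals $T$ at $bI$ and is at least $|T-h|$ at each $bI+he_je_j^T$. By (18), the maximum risk is at least $h/4\ge\upsilon\psi\,\pi_n(p)\,\delta/8$. ∎

## Appendix I: Proofs of Propositions 5–7

We use Bernstein's inequality in a martingale form that tolerates a small bias.

**Lemma 9.** *Let $(D_j)$ be a finite sequence adapted to a filtration $(\mathcal H_j)$. Let the numbers $b_j$ satisfy $0\le b_j\le C/N$ and $\sum b_j\le C$. Suppose that*
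$$|E(D_j\mid\mathcal H_{j-1})|\le b_jN^{-1/2},\qquad E(|D_j|^r\mid\mathcal H_{j-1})\le(rb_j)^r,\quad r=2,3,\dots.$$
*Then $\sum_jD_j$ is concentrated.*

**Proof.** Let $e|\lambda|\max_jb_j\le1/2$. Expand the exponential, and use $r^r\le e^rr!$ and $|\lambda|N^{-1/2}\le1+\lambda^2/N$:
$$E(e^{\lambda D_j}\mid\mathcal H_{j-1})\le1+|\lambda|b_jN^{-1/2}+\sum_{r\ge2}(e|\lambda|b_j)^r\le\exp\{Cb_j(1+\lambda^2/N)\}.$$
Successive conditioning gives (14). ∎

### I.1. Proof of Proposition 5

The variable $V^K$ is the average, over $k=1,\dots,K$, of the sums of squared increments of $X$ along the grids $t_k,t_{k+K},t_{k+2K},\dots$. By the averaging rule we need only consider one grid. It has at most $CN$ cells $I_j$, each of length $K/n\le C/N$. The cells cover $[0,1]$ up to a set of length $2K/n$. Hence $\Gamma-\sum_j\int_{I_j}\gamma$ is bounded by $C/N$, and is trivially concentrated.

Let $\mathcal H_{j-1}$ and $\mathcal H_j$ be the $\sigma$-fields $\mathcal F_t$ at the left and right ends of $I_j$. Write the increment of $X$ over $I_j$ as $\alpha_j+\xi_j$, where $\alpha_j$ comes from the drift and $\xi_j$ from the martingale part. Both $|\alpha_j|$ and $\int_{I_j}\gamma$ are at most $C/N$. The exponential supermartingale gives $E(e^{\lambda\xi_j}\mid\mathcal H_{j-1})\le e^{C\lambda^2/N}$ for all $\lambda$, and so $E(|\xi_j|^{2r}\mid\mathcal H_{j-1})\le(Cr/N)^r$.

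It follows that
$$D_j=(\alpha_j+\xi_j)^2-\int_{I_j}\gamma$$
has conditional $r$th absolute moment at most $(Cr/N)^r$. By the Itô isometry its conditional mean is $E(2\alpha_j\xi_j+\alpha_j^2\mid\mathcal H_{j-1})$, which is at most $CN^{-3/2}$ in absolute value. Lemma 9 applies with $b_j=C/N$. ∎

### I.2. Proof of Proposition 6

We have $G^K=\sum z_\ell\varepsilon_\ell$, where $z$ depends only on $X$. It is the difference of two vectors of squared length $V^K/K$, so $\|z\|_2^2\le4V^K/N$. Conditioning on $X$ and using (15), we get
$$Ee^{\lambda G^K}\le Ee^{\lambda'V^K},\qquad\lambda'=C\lambda^2/N.$$
If $|\lambda|/N$ is below a small enough constant, then $\lambda'$ lies in the range covered by Proposition 5. Since $\Gamma\le C$, the right side is then at most $Ce^{C\lambda'+C\lambda'^2/N}\le Ce^{C\lambda^2/N}$. ∎

### I.3. Proof of Proposition 7

Put $g_m=w_m/K_m$, so that $|g_m|\le C/N^2$. Then
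$$R=\sum_\ell\omega_\ell\,\varepsilon_\ell^2-2\sum_\ell\varepsilon_\ell W_\ell,$$
where
$$\omega_\ell=\sum_mg_m[1(\ell>K_m)+1(\ell\le n-K_m)],\qquad W_\ell=\sum_{m:\,K_m<\ell}g_m\,\varepsilon_{\ell-K_m}.$$
We show that each of the two sums in $R$ is concentrated.

By (5), $\sum_\ell\omega_\ell=2\sum_mg_m(n-K_m)=0$. By stationarity, the first sum therefore equals $\sum_\ell\omega_\ell(\varepsilon_\ell^2-E\varepsilon_\ell^2)$. Also $|\omega_\ell|\le C/N$ for every $\ell$, and $\omega_\ell=2/n$ for $2N<\ell\le n-2N$. Hence $\sum|\omega_\ell|\le C$. Within each residue class of $\ell$ modulo $M+1$ the terms are independent and centered, and by (15) Lemma 9 applies with $b_\ell=C|\omega_\ell|$. The averaging rule combines the $M+1$ classes.

For the second sum, take $n$ so large that $N\ge2M$, and let $H=N-M\ge N/2$. Cut $\{1,\dots,n\}$ into at most $CN$ blocks $\mathcal B_j=\{\ell\le n:(j-1)H<\ell\le jH\}$, and put
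$$T_j=\sum_{\ell\in\mathcal B_j}\varepsilon_\ell W_\ell.$$
The vector $(W_\ell)_{\ell\in\mathcal B_j}$ involves only noise with index at most $jH-N-1=(j-1)H-M-1$. It is thus independent of $(\varepsilon_\ell)_{\ell\in\mathcal B_j}$, and $ET_j=0$. Apply (15) conditionally on this vector, then Minkowski's inequality in $L^{r/2}$, and then (15) to each $W_\ell$. For $r\ge2$ we obtain
$$\|T_j\|_{L^r}\le C\sqrt r\,\Big(\sum_{\ell\in\mathcal B_j}\|W_\ell\|_{L^r}^2\Big)^{1/2}\le Cr\Big(H\sum_mg_m^2\Big)^{1/2}\le\frac{Cr}N.$$
Finally, $T_j$ involves only indices in $((j-1)H-2N,\,jH]$, and $5H-2N\ge M$. So the $T_j$ are independent within each residue class of $j$ modulo $6$. Lemma 9 applies to each class with $b_j=C/N$, and the averaging rule combines the six classes. ∎

## Appendix II: Proof of Proposition 8

Let $\Delta$ and $\Delta'$ be symmetric with spectral norm at most $1/2$, and write $f_\Delta$ for the density of $N(0,I+\Delta)$. With $\Sigma=I+\Delta$ and $\Sigma'=I+\Delta'$, the matrix $\Sigma^{-1}+\Sigma'^{-1}-I$ is positive definite. A Gaussian integral gives
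$$\int\frac{f_\Delta f_{\Delta'}}{f_0}=\det\big[\Sigma(\Sigma^{-1}+\Sigma'^{-1}-I)\Sigma'\big]^{-1/2}=\det(I-\Delta\Delta')^{-1/2}.\tag{22}$$
Divide each $U_l$ by $(b+\nu_l)^{1/2}$, which leaves chi-square distances unchanged. Put $\rho_l=h/(b+\nu_l)$, so that $L=2\sum_l\rho_l^2$.

(a) Let $u$ and $v$ be independent uniform $k$-subsets of $F$, and let $J=|u\cap v|$. By (19), $\|\rho_lA_i(u)\|_2\le k\rho_l\le1/2$ and $\rho_l^2J\le1/4$. Since $i\notin F$,
$$A_i(u)A_i(v)=Je_ie_i^T+uv^T,\qquad\det\big[I-\rho_l^2A_i(u)A_i(v)\big]=(1-\rho_l^2J)^2.$$
Expand the square of the mixture density and apply (22) for each $l$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/4]$, we get
$$1+\chi^2(\bar P,P_{bI})=E\prod_{l=1}^n(1-\rho_l^2J)^{-1}\le Ee^{LJ}.$$
A fixed set of $j$ indices is contained in $u$ with probability at most $(k/|F|)^j$. A union bound over the $j$-subsets of $v$ gives $P(J=j)\le\binom kj(k/|F|)^j$. Therefore
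$$Ee^{LJ}\le\big(1+ke^L/|F|\big)^k\le\exp(k^2e^L/|F|).$$

(b) Apply (22) with $\Delta=\rho_le_je_j^T$ and $\Delta'=\rho_le_{j'}e_{j'}^T$. The product over $l$ equals $1$ when $j\ne j'$, and equals $\prod_l(1-\rho_l^2)^{-1/2}\le e^L$ when $j=j'$. Averaging over $j$ and $j'$ gives $1+\chi^2(\bar P',P_{bI})\le1+e^L/p$. ∎
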